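# Speculative Diffusion Sampling on Recombining Draft Trellises

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative diffusion samplers arrange their drafts in a tree. At a fixed per-step drift error, a tree with $B$ nodes yields only $O(\log B)$ exact steps per target call, whatever the verifier. We ask whether drafts can *recombine*, and whether this removes the ceiling. We introduce Trellis Speculative Sampling (TSS), which splits the proposal noise into Gaussian components with finite lifetimes and applies list coupling to each component. Branches merge when a component expires. TSS is exact for every target, and its budget does not depend on the dimension. For a random-walk proposal whose errors over $\ell$ consecutive steps sum to at most $h(\ell)$ in norm, we show that the least budget covering $L$ steps in one call satisfies $\log B\asymp\log L+\sum_{2^j\le L}2^{-j}h(2^j)^2$. TSS attains this order, and no draft set of any shape does better. Errors that accumulate like $\sqrt\ell$ therefore allow polynomially many steps per call. For a contractive proposal with bounded errors, the optimum is $B\exp(-\Theta(\sqrt{\log B}))$ steps.

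## 1 Introduction

A diffusion sampler evaluates a large network once per step, and each evaluation waits for the previous one. Speculative sampling shortens this chain without changing the output law: it drafts future states cheaply, evaluates the network on all of them in one batch, and keeps those that a coupling accepts (De Bortoli et al., 2025; Hu et al., 2025).

The first drafts were chains. Bullo et al. (2026a) moved to trees, reasoning that each draft of a Markov chain has one parent, so that trees describe every draft topology. Rank-aware speculative sampling (RASS; Bullo et al., 2026b) improves the list coupling at each node, and block verification (Soen et al., 2026) improves the coupling along a chain. All these methods need the entire accepted *path* to appear among the drafts. Each step of drift error makes this exponentially less likely, so the accepted depth is logarithmic in the budget (Proposition 4).

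The network, however, is evaluated at *states*, and few states can carry many paths if the paths merge. Independent drafts cannot simply be joined, because in high dimension their transition laws are nearly mutually singular. Yet the delayed-drift proposals of Bullo et al. (2026b) are affine and Gaussian, which permits exact merging. For independent standard Gaussians $U,U'$, the pair

$$W_1=(U'+U)/\sqrt2,\qquad W_2=\sqrt2\,U'$$

is a two-step random walk. Drafting $K$ values of $U$ gives $K$ exact proposal paths that meet at step 2.

The difficulty is that a correction made through $U$ also vanishes at step 2. **Trellis speculative sampling (TSS)** hands each correction to a component that lives twice as long, and repeats this at every scale. Corrections are added as vectors when they are handed on, so errors that cancel stop costing budget. Table 1 shows the outcome.

| Proposal and drift error | Draft trees | Optimum, attained by TSS |
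|---|---|---|
| Random walk, $\ell$-step sums $\le\delta\ell$ | $O(\log B)$ | $\Theta(\log B)$ |
| Random walk, sums $\le\delta\ell^H$, $\frac12<H<1$ | $O(\log B)$ | $\Theta\big((\log B)^{1/(2H-1)}\big)$ |
| Random walk, sums $\le\delta\sqrt\ell$ | $O(\log B)$ | $B^{\Theta(1/(1+\delta^2))}$ |
| Contractive, each error $\le\delta$ | $O(\log B)$ | $B\,e^{-\Theta(\sqrt{\log B})}$ |

*Table 1: Steps covered by one call of budget $B$, for fixed $\delta>0$, in the worst case over targets and dimensions.*

**Contributions.**

(i) We construct recombining drafts for any affine Gaussian proposal (Section 3). The sampler is exact with any exact list verifier, including RASS (Theorem 2). It makes no smoothness assumption on the target drift.

(ii) We bound its cost by a dimension-free quantity that compares accumulated error with accumulated noise (Theorem 3). One consequence is that a drafter's bias costs a budget exponential in the lookahead, while its zero-mean noise costs only a polynomial one (Theorem 7).

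(iii) We prove matching lower bounds for arbitrary draft sets (Theorem 5). For the first two rows of Table 1, they extend to all adaptive algorithms, even approximate ones (Theorem 6).

## 2 Background

**Notation.** The state dimension is $d$, with standard basis $e_1,\dots,e_d$ and Euclidean norm $\|\cdot\|$. The standard Gaussian distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We take $\mathbb N=\{1,2,\dots\}$, and $\asymp$ means equality up to universal constant factors.

**Standard diffusion sampling.** Consider a window of $L\ge3$ steps from a given state $Y_0$. The target chain is

$$Y_{k+1}=m_k^q(Y_k)+\sigma_k\xi_k,\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d),\tag{1}$$

with $\sigma_k>0$ and $m_k^q$ measurable. A *call* of budget $B$ returns $m^q_k(y)$ for up to $B$ pairs $(k,y)$. A longer horizon is split into consecutive windows.

**Speculative diffusion sampling.** The proposal has the same variances and the affine mean $m_k^p(y)=a_ky+c_k$, with scalars $a_k>0$. Freezing a cached drift, denoiser output or velocity gives this form, and the offsets $c_k$ may be refreshed between windows. The normalized drift error is

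$$\Delta_k(y):=\big(m_k^q(y)-m_k^p(y)\big)/\sigma_k .$$

Let $\bar y_0=Y_0$ and $\bar y_{k+1}=m_k^p(\bar y_k)$. Put $\pi_t=\prod_{k<t}a_k$ and $w_k=\sigma_k/\pi_{k+1}$. Then (1) is equivalent to

$$Y_t=\bar y_t+\pi_t\Big(W_t+\sum_{k<t}w_k\Delta_k(Y_k)\Big),\qquad W_t=\sum_{k<t}w_k\xi_k .\tag{2}$$

With the clock $\tau_t:=\sum_{k<t}w_k^2$, the noise has covariance $\mathrm{Cov}(W_s,W_t)=\min\{\tau_s,\tau_t\}I_d$.

A *list verifier* receives $u\in\mathbb R^d$ and i.i.d. drafts $\widehat U_{1:K}\sim\mathcal N(0,I_d)$. Using fresh randomness, it returns $V\sim\mathcal N(u,I_d)$ and an index $J$. On acceptance, $J\le K$ and $V=\widehat U_J$. On rejection, $J>K$. RASS and the greedy rule of Bullo et al. (2026a) are list verifiers.

## 3 Trellis Speculative Sampling

**Noise components with finite lifetimes.** A *cell* is a dyadic interval $C=[i2^j,(i+1)2^j)$ of the clock, with integers $i\ge0$ and $j\in\mathbb Z$. Write $|C|$ for its length, $\mathrm{end}(C)$ for its right endpoint, and $\mathrm{pa}(C)$ for the cell of length $2|C|$ containing it. Define

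$$R_C(\tau):=\min\Big\{1,\frac{(\tau-\mathrm{end}(C))_+}{|C|}\Big\},\qquad \psi_C(t):=\frac{\sqrt{|C|}}6\big(R_C(\tau_t)-R_{\mathrm{pa}(C)}(\tau_t)\big).$$

The weight $\psi_C(t)$ is zero unless

$$\mathrm{end}(C)<\tau_t<\mathrm{end}(C)+3|C|.\tag{3}$$

Let $\mathcal A_t$ be the set of cells that satisfy (3) and contain one of $\tau_0,\dots,\tau_{L-1}$. These cells are *active* at step $t$. Put $\mathcal A=\bigcup_{t\le L}\mathcal A_t$, and note that $\mathcal A_0=\emptyset$.

**Proposition 1 (Noise decomposition).** *For $1\le t\le L$:*

*(a) If $\tau_k\in C\in\mathcal A_t$, then $k<t$. The set $\mathcal A_t$ has at most three cells of each length, and*
$$|\mathcal A_t|\le M:=9+3\max_{1\le s\le L}\log_2(\tau_s/w_{s-1}^2).$$

*(b) For every $k<t$, we have $\sum_{C\in\mathcal A_t:\,\tau_k\in C}6|C|^{-1/2}\psi_C(t)=1$.*

*(c) The $L\times L$ matrix $\Gamma_{st}:=\min\{\tau_s,\tau_t\}-\sum_{C\in\mathcal A}\psi_C(s)\psi_C(t)$ is positive semidefinite.*

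**Drafting.** Draw one shared process $W^0_{1:L}\sim\mathcal N(0,\Gamma\otimes I_d)$. For each $C\in\mathcal A$, draw an independent list $\widehat U_{C,1:K}$ of standard Gaussian vectors. For $1\le t<L$, a node at level $t$ is a tuple $\mathbf j\in\mathbb N^{\mathcal A_t}$ with $\prod_Cj_C\le K$. Its state is

$$\widehat Y_t(\mathbf j)=\bar y_t+\pi_t\Big(W_t^0+\sum_{C\in\mathcal A_t}\psi_C(t)\widehat U_{C,j_C}\Big).\tag{4}$$

Level 0 holds $Y_0$. By Proposition 1(c), fixing one index for each cell gives an exact proposal trajectory. Two such trajectories coincide at every step where their active indices agree, so the drafts form a trellis.

The number of nodes at a level is at most $\sum_{\mathbf j\in\{1,\dots,K\}^{\mathcal A_t}}(K/\prod_Cj_C)^s$ for every $s>0$. Taking $s=1$ and $s=2$ bounds the budget:

$$B\le LK\min\{(1+\log K)^M,\;2^MK\}.\tag{5}$$

**Verification by list coupling.** Each cell corrects the error accumulated inside it:

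$$D_C:=\sum_{k:\,\tau_k\in C}w_k\Delta_k(Y_k),\qquad u_C:=6D_C/\sqrt{|C|}.\tag{6}$$

By Proposition 1(a), $u_C$ is known when $C$ becomes active.

> **Algorithm 1: TSS on one window**
>
> 1. Draft the trellis (4), and evaluate the target at all its nodes in one call.
> 2. For $t=1,\dots,L$:
>    - For each $C\in\mathcal A_t\setminus\mathcal A_{t-1}$, in a fixed order, set $(V_C,J_C)\leftarrow\mathrm{Verify}(u_C;\widehat U_{C,1:K})$.
>    - Commit $Y_t\leftarrow\bar y_t+\pi_t\big(W^0_t+\sum_{C\in\mathcal A_t}\psi_C(t)V_C\big)$.
>    - If $t<L$ and $\prod_{C\in\mathcal A_t}J_C>K$, record a *miss* and call the target at $(t,Y_t)$.
> 3. Return $Y_{1:L}$.

If step $t<L$ is not a miss, then $Y_t$ is an evaluated node. The number of calls is one plus the number of misses, and never exceeds $L$. A rejection does not discard the remaining drafts, since the trajectory can re-enter the trellis when the rejected cell expires.

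For the cost bounds we use the Poisson functional representation (Li and El Gamal, 2018) as the verifier. Extend the list to an infinite i.i.d. sequence, let $T_1<T_2<\cdots$ be a unit-rate Poisson process, and set

$$\rho(v)=e^{\langle u,v\rangle-\|u\|^2/2},\qquad J=\arg\min_i T_i/\rho(\widehat U_i),\qquad V=\widehat U_J.\tag{7}$$

Like RASS, this rule compares drafts through their projections on $u$. It also favors small indices, which the constraint $\prod_C j_C\le K$ exploits. Appendix C implements it in finite time.

## 4 Theoretical Analysis

We first show that TSS is exact and bound its number of calls. We then compare it with trees, with arbitrary draft sets, and with arbitrary algorithms. All proofs are in Appendix B.

**Theorem 2 (Exactness).** *For every target, every $K\ge1$ and every list verifier, the output of Algorithm 1 has the law of the chain (1).*

The cost is governed by the *coherent energy*

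$$\mathcal E_t:=\sum_{C\in\mathcal A_t}\frac{\|D_C\|^2}{|C|}.$$

**Theorem 3 (Number of calls).** *With the verifier (7), for every integer $r\ge1$, every $\kappa\ge0$ and $1\le t<L$,*
$$\Pr(\text{miss at }t)\le\Pr(\mathcal E_t>\kappa)+\big((2r)^Me^{18(r+1)\kappa}/K\big)^r .$$
*In particular, if*
$$K=\big\lceil(2r)^Me^{18(r+1)\kappa}(2L)^{1/r}\big\rceil,\tag{8}$$
*then the expected number of calls is at most $\frac32+\sum_{t<L}\Pr(\mathcal E_t>\kappa)$.*

In $\mathcal E_t$, errors are summed before they are squared. A tree pays for each error separately, as the following standard Hellinger argument shows.

**Proposition 4 (Ceiling for trees).** *Fix a tree with at most $B$ nodes in which each path from the root has the proposal law. Couple it in any way with a target trajectory. Let $\ell^\star$ be the largest $\ell$ for which $Y_{0:\ell}$ is a path from the root.*

*(a) If $\|\Delta_k(y)\|\ge\delta$ for all $k,y$, then $\Pr(\ell^\star\ge\ell)\le\sqrt B\,e^{-\ell\delta^2/8}$.*

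*(b) Let $d\ge L$, $\sigma_k=1$ and $m_k^q(y)=a_ky+\delta(-1)^{\lfloor y_1\rfloor}e_{k+1}$. For every choice of offsets $c_k$, we have $\Pr(\ell^\star\ge\ell)\le\sqrt B\,\lambda^{\ell-1}$, where $\lambda=(3+e^{-\delta^2/8})/4$.*

In both cases $\mathbb E\ell^\star=O(\log B)$ for fixed $\delta>0$. By (b), refreshing the cached drift does not remove the ceiling.

We now consider two classes of targets, both with $\sigma_k=1$.

- In $\mathcal Q_h$, we have $a_k=1$ and $\|\sum_{k\in I}\Delta_k(y_k)\|\le h(|I|)$ for every interval $I$ of steps and all states $y_k$. Here $h>0$, the ratio $h(\ell)/\ell$ is nonincreasing, and $h(\ell)^2/\ell$ is nondecreasing.
- In $\mathcal Q_{a,\delta}$, we have $a_k=a\in(0,1)$ and $\|\Delta_k(y)\|\le\delta$ for all $k,y$.

With $c_k=0$, the target of Proposition 4(b) lies in $\mathcal Q_{a,\delta}$ when $a_k=a$. It lies in $\mathcal Q_h$ when $a_k=1$ and $h(\ell)\ge\delta\sqrt\ell$.

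A *draft set* is any random set $\mathcal D$ of at most $B$ pairs $(t,y)$. It *covers* a target if some coupling with a target trajectory has $(t,Y_t)\in\mathcal D$ for all $0\le t<L$ with probability at least $\frac12$. Let $B^\star(L)$ be the least $B$ such that, in every dimension, one draft set covers every target in the class. This definition places no restriction on the topology, the law of the drafts, or the verifier's knowledge of the target.

**Theorem 5 (Optimal budget).**

*(a) For $\mathcal Q_h$,*
$$\log B^\star(L)\asymp\log L+S_h(L),\qquad S_h(L):=\sum_{j\ge0:\;2^j\le L}\frac{h(2^j)^2}{2^j}.$$

*(b) For $\mathcal Q_{a,\delta}$ with $\delta>0$, we have $B^\star(L)=L\exp(\Theta(\sqrt{\log L}))$ as $L\to\infty$. The constants depend only on $a$ and $\delta$.*

*In both cases TSS attains the upper bound, with at most $\frac32$ expected calls per window.*

For $h(\ell)=\delta\ell^H$, the sum $S_h(L)$ has order $\delta^2L^{2H-1}$ for fixed $H>\frac12$, and order $\delta^2\log L$ for $H=\frac12$. This gives Table 1.

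Over many calls, an algorithm might do better by learning the drift. The next result limits that possibility.

**Theorem 6 (Lower bound for all algorithms).** *Consider $\mathcal Q_h$ on a horizon of $N$ steps. Put $b=\lceil25\log(8BN)\rceil$, and let the integer $\ell\le N$ satisfy $h(\ell)^2/\ell\ge1600\,b$. Let $n=\lfloor N/\ell\rfloor$ and $d=nb$. Suppose an adaptive randomized algorithm uses calls of budget $B$, and for every target its output is within total variation $\frac14$ of $Y_N$. Then on some target it makes at least $n/2$ calls in expectation.*

Fix $\delta>0$ and $H\in(\frac12,1]$, and take $h(\ell)=\delta\ell^H$. Let $N\le B$ exceed a sufficiently large multiple of $(\log B)^{1/(2H-1)}$. By Theorems 5 and 6, the minimax number of calls is then
$$\Theta\big(N/(\log B)^{1/(2H-1)}\big)\qquad\text{as }B\to\infty,$$
for exact and approximate sampling alike.

## 5 Examples

**Noisy target drifts.** A target may differ from its proposal by a small bias and a larger zero-mean term. A minibatch or dropout mask drawn afresh for each step produces such a term. With the seeds fixed in advance, this term is part of the target and must be reproduced exactly.

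**Theorem 7 (Bias and noise).** *Let $a_k=\sigma_k=1$ and $\Delta_k=\bar\Delta_k+\zeta_k$, where $\bar\Delta_k$ is deterministic and $\|\bar\Delta_k(y)\|\le\beta$. Let the $\zeta_k$ be independent, jointly measurable random fields with $\mathbb E\zeta_k(y)=0$ and $\|\zeta_k(y)\|\le\delta$. Then TSS is exact for every realization of the fields. With a budget satisfying*
$$\log B=O\big(\beta^2L+(1+\delta^2)\log L\big),$$
*it makes at most two calls per window, in expectation over the fields and its own randomness. The implied constant is universal.*

If $\beta=0$ and $\|\zeta_k(y)\|=\delta$, Proposition 4(a) shows that a tree needs $\log B\ge\delta^2(L-1)/4-\log 4$ to cover the window.

**Langevin correctors.** At noise level $s$, a corrector with denoiser $\hat x$ and step size $\gamma\in(0,1)$ is
$$Y_{k+1}=(1-\gamma)Y_k+\gamma\hat x(Y_k)+s\sqrt{2\gamma}\,\xi_k .$$
Suppose the range of $\hat x$ has diameter $R$, and let the proposal freeze one output of $\hat x$. After rescaling space, the target lies in $\mathcal Q_{a,\delta}$ with $a=1-\gamma$ and $\delta=R\sqrt{\gamma/2}/s$. For fixed $\gamma$ and $R/s$, TSS produces $B^{1-o(1)}$ exact steps per call. This holds uniformly in $d$, even if $\hat x$ is discontinuous.

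## 6 Limitations

The results are theoretical, and they count target calls rather than running time. The constants are large and unoptimized. We claim no gain over RASS at budgets of a few hundred.

For a random-walk proposal with fully aligned errors, Theorem 6 shows that the logarithmic rate cannot be beaten in the worst case. Delayed-drift errors in image models may be close to this case, and we have not measured them. The construction also needs an affine Gaussian proposal. Finally, the lower bounds in the last two rows of Table 1 concern a single call.

## 7 Conclusion and Future Work

Drafts for exact diffusion sampling can recombine in any dimension. Once they do, the budget depends on how drift errors accumulate across time scales, and the number of steps per call can be polynomial or nearly linear in the budget.

Three questions remain. The first is the exact exponent of $B^\star(L)$ for $h(\ell)=\delta\sqrt\ell$, and whether adaptivity across calls improves it. The second is whether small trellises with optimized weights $\psi_C$ can beat trees at practical budgets. The third is how to merge the branches of a nonlinear drafter.

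## 8 Disclosure of using AI

This paper, including its proofs, was written by an AI system.

## References

- Agrawal et al. (2025). Structuring the future: Diffusion LLM speculative decoding via calibrated draft graphs. arXiv:2509.18085.
- Anari, Baronio, Chen, Haqi, Koehler, Li and Vuong (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
- Anari, Chewi and Vuong (2024). Fast parallel sampling under isoperimetry. arXiv:2401.09016.
- Bullo, Liu, Güner, Mukherjee and Gündüz (2026a). Accelerating diffusion sampling via speculative draft trees. arXiv:2609.17691.
- Bullo, Liu, Güner, Mukherjee and Gündüz (2026b). Rank-aware speculative sampling for diffusion draft trees. arXiv:2610.02251.
- Chan, Shi and Song (2011). Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14(3).
- Cox, Ross and Rubinstein (1979). Option pricing: A simplified approach. *J. Financial Economics* 7(3).
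- De Bortoli, Galashov, Gretton and Doucet (2025). Accelerated diffusion models via speculative sampling. *ICML*.
- Deligiannidis, Doucet and Rubenthaler (2020). Ensemble rejection sampling. arXiv:2001.09188.
- Dwork, Naor, Pitassi and Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Feldman, Mironov, Talwar and Thakurta (2018). Privacy amplification by iteration. *FOCS*.
- Gong et al. (2024). Graph-structured speculative decoding. arXiv:2407.16207.
- Hill, Alajaji and Linder (2025). Communication complexity of exact sampling under Rényi information. arXiv:2506.12219.
- Hu, Das, Sadigh and Anari (2025). Diffusion models are secretly exchangeable: Parallelizing DDPMs via autospeculation. *ICML*.
- Kobus and Gündüz (2025). Speculative sampling via exponential races. *Findings of ACL*.
- Li and Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67(5).
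- Li and El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64(11).
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10(4).
- Pankratov and Alistarh (2025). Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22(4).
- Shih, Belkhale, Ermon, Sadigh and Anari (2023). Parallel sampling of diffusion models. *NeurIPS*.
- Soen, Husain, De Bortoli and Doucet (2026). Accelerating speculative diffusions via block verification. arXiv:2606.13426.

## A Related Work

**Speculative and parallel sampling.** The closest work is Bullo et al. (2026a,b), whose proposal, budget model and list-verifier interface we adopt. Pankratov and Alistarh (2025) prove a logarithmic ceiling for token trees, and Proposition 4 is a Gaussian counterpart. Guarantees for Picard iteration rely on Lipschitz drifts (Shih et al., 2023; Anari et al., 2024). Those for autospeculation rely on the structure of a denoiser (Hu et al., 2025; Anari et al., 2025). Our bounds assume neither.

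**Merging drafts.** Recombining lattices are classical in low dimension (Cox et al., 1979). Discrete draft graphs have been used for language models (Gong et al., 2024; Agrawal et al., 2025). Ensemble rejection sampling (Deligiannidis et al., 2020) selects an exact path through independent particles. Its cost depends on bounds for transition weights, which deteriorate with dimension. We know of no earlier dimension-free recombining draft for a continuous chain.

**Sources of the techniques.** The noise decomposition is a delayed variant of the Lévy–Ciesielski construction of Brownian motion. Attaching noise to dyadic partial sums comes from private continual counting (Dwork et al., 2010; Chan et al., 2011). Absorbing a shift into later noise appears in Feldman et al. (2018). Kobus and Gündüz (2025) use exponential races for speculative decoding. Lemma 8 below is known up to constants (Li and Anantharam, 2021; Hill et al., 2025). Theorem 6 hides one secret per round, in the manner of Nemirovski (1994).

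## B Theoretical Analysis

### B.1 Proof of Proposition 1

(a) Let $\tau_k\in C\in\mathcal A_t$. By (3), $\tau_k<\mathrm{end}(C)<\tau_t$, so $k<t$ and
$$w_{t-1}^2\le\tau_t-\tau_k<4|C|.\tag{9}$$
Also $|C|\le\mathrm{end}(C)<\tau_t$. Hence $|C|$ takes at most $3+\log_2(\tau_t/w_{t-1}^2)$ values. For each value, $\mathrm{end}(C)$ is a multiple of $|C|$ in an open interval of length $3|C|$, which leaves at most three cells.

(b) Let $C_j$ be the cell of length $2^j$ containing $\tau_k$, so that $\mathrm{pa}(C_j)=C_{j+1}$. If $C_j\notin\mathcal A_t$, then $\psi_{C_j}(t)=0$. The sum therefore telescopes to
$$\lim_{j\to-\infty}R_{C_j}(\tau_t)-\lim_{j\to\infty}R_{C_j}(\tau_t)=1-0 .$$

(c) Given $z\in\mathbb R^L$, let $f=\sum_tz_t\mathbf 1_{[0,\tau_t)}\in L^2[0,\infty)$. Then $\|f\|^2=\sum_{s,t}z_sz_t\min\{\tau_s,\tau_t\}$. Write $\langle f\rangle_I$ for the average of $f$ on $I$, and $C^+=C+|C|$ for the right neighbor of $C$. Then $\sum_tz_tR_C(\tau_t)=\langle f\rangle_{C^+}$. Define bounded operators from $L^2[0,\infty)$ to $\ell^2$ by
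$$\mathsf T_jf=\Big(2^{j/2}\big(\langle f\rangle_{C^+}-\langle f\rangle_{\mathrm{pa}(C)^+}\big)\Big)_{|C|=2^j}.$$
It suffices to show that $\sum_j\|\mathsf T_jf\|^2\le36\|f\|^2$.

Take the orthogonal Haar decomposition $f=\sum_{i\in\mathbb Z}f_i$. Here $f_i$ is constant on cells of length $2^i$ and has mean zero on cells of length $2^{i+1}$.

- If $i<j$, both averages vanish, so $\mathsf T_jf_i=0$.
- If $i=j$, the second average vanishes, so $\|\mathsf T_jf_j\|\le\|f_j\|$.
- Let $i>j$. If $C$ is the right half of its parent, then $C^+\subset\mathrm{pa}(C)^+$ and the entry is zero. Otherwise $C^+$ and $\mathrm{pa}(C)^+$ are adjacent at $\mathrm{end}(\mathrm{pa}(C))$. The entry is then, up to sign, $2^{j/2}$ times the jump of $f_i$ at that point. Each point arises at most once, and the squared jumps of $f_i$ sum to at most $4\cdot2^{-i}\|f_i\|^2$. Hence $\|\mathsf T_jf_i\|\le2\cdot2^{-(i-j)/2}\|f_i\|$.

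The triangle inequality and Young's convolution inequality give
$$\Big(\sum_j\|\mathsf T_jf\|^2\Big)^{1/2}\le\Big(1+2\sum_{s\ge1}2^{-s/2}\Big)\|f\|=(3+2\sqrt2)\|f\|\le6\|f\|.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

By (3), each cell of $\mathcal A$ is active on an interval of steps, so it is verified exactly once. The order of verification is deterministic. Let $\mathcal F_C$ be generated by $W^0$ and by the lists and verifier randomness of the cells verified before $C$.

If $C$ is verified at step $t$, then $Y_0,\dots,Y_{t-1}$ are $\mathcal F_C$-measurable. By Proposition 1(a), so is $u_C$. The list and verifier randomness of $C$ are independent of $\mathcal F_C$. Hence $U_C:=V_C-u_C$ is standard Gaussian given $\mathcal F_C$. By induction, the $U_C$ are i.i.d. and independent of $W^0$.

Define $W_t:=W_t^0+\sum_{C\in\mathcal A_t}\psi_C(t)U_C$, with $W_0=0$. This process is centered Gaussian with covariance $\min\{\tau_s,\tau_t\}I_d$. So the vectors $\xi_k:=(W_{k+1}-W_k)/w_k$ are i.i.d. standard Gaussian. By (6) and Proposition 1(a,b),
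$$\sum_{C\in\mathcal A_t}\psi_C(t)u_C=\sum_{k<t}w_k\Delta_k(Y_k).$$
The committed states therefore satisfy (2), and hence (1). $\blacksquare$

### B.3 Proof of Theorem 3

**Lemma 8.** *In (7), $V\sim\mathcal N(u,I_d)$, and $\mathbb EJ^r\le(2r)^re^{r(r+1)\|u\|^2/2}$ for every integer $r\ge1$.*

*Proof.* Let $Q=\mathcal N(u,I_d)$. By the mapping theorem, the points $(T_i/\rho(\widehat U_i),\widehat U_i)$ form a Poisson process of intensity $ds\,Q(dv)$. Its first point $(S,V)$ has law $\mathrm{Exp}(1)\otimes Q$. Given $(S,V)$, the other points are Poisson with the same intensity on $\{s>S\}$.

The number $J-1$ counts those with $s\rho(v)<S\rho(V)$. It is conditionally Poisson with mean at most $S\rho(V)\int\rho^{-1}dQ=S\rho(V)$. Integrating over $S$ shows that, given $V$, the index $J$ is dominated by a geometric variable $G$ on $\mathbb N$ with mean $1+\rho(V)$. Thus
$$\mathbb E[J^r\mid V]\le\mathbb E[G(G+1)\cdots(G+r-1)\mid V]=r!\,(1+\rho(V))^r .$$
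Finally, $\mathbb E\rho(V)^r=e^{r(r+1)\|u\|^2/2}\ge1$, and Minkowski's inequality gives the claim. $\square$

To prove the theorem, consider
$$Z=\prod_{C\in\mathcal A_t}J_C^r\,(2r)^{-r}e^{-r(r+1)\|u_C\|^2/2}.$$
By Lemma 8, the factor of $C$ has conditional mean at most one given $\mathcal F_C$, and the earlier factors are $\mathcal F_C$-measurable. Hence $\mathbb EZ\le1$.

Since $\sum_{C\in\mathcal A_t}\|u_C\|^2=36\,\mathcal E_t$, a miss with $\mathcal E_t\le\kappa$ forces $Z\ge K^r(2r)^{-rM}e^{-18r(r+1)\kappa}$. Markov's inequality gives the first bound. Under (8), its last term is at most $1/(2L)$. Summing over $t$ gives the second. $\blacksquare$

### B.4 Proof of Proposition 4

Let $p$ and $q$ be the proposal and target densities of $\ell$ steps. The law of $Y_{1:\ell}$ restricted to $\{\ell^\star\ge\ell\}$ is dominated by $q$. By a union bound over paths, it is also dominated by $Bp$. Hence
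$$\Pr(\ell^\star\ge\ell)\le\int\min\{q,Bp\}\le\sqrt B\int\sqrt{pq}=\sqrt B\;\mathbb E\prod_{k<\ell}e^{-\|\Delta_k(X_k)\|^2/8}.$$
Here $X$ is the Gaussian chain with means $(m_k^p+m_k^q)/2$ and variances $\sigma_k^2$, and the equality follows by completing the square. This proves (a).

For (b), at least one of the vectors $\pm\delta e_{k+1}-c_k$ has norm at least $\delta$. For $k\ge1$, the first coordinate of $X_k$ given the past has a law $\mathcal N(\mu,1)$. A unit shift exchanges the two parities of its integer part. Their probabilities thus differ by at most $\mathrm{TV}(\mathcal N(0,1),\mathcal N(1,1))<\frac12$, so each is at least $\frac14$. Every factor with $k\ge1$ therefore has conditional mean at most $\lambda$. $\blacksquare$

### B.5 Proof of Theorem 5: upper bounds

Suppose $\mathcal E_t\le\kappa$ always, and choose $K$ by (8). The expected number of misses is then at most $\frac12$, so the trellis covers the target.

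(a) Here $\tau_t=t$ and $M=9+3\log_2L$. Active cells have length in $[\frac12,L]$. A cell of length $2^j\ge1$ has $\|D_C\|\le h(2^j)$, and a cell of length $\frac12$ has $\|D_C\|\le h(1)$. Hence
$$\mathcal E_t\le3\big(2h(1)^2+S_h(L)\big)\le9S_h(L).\tag{10}$$
With $r=1$, (5) and (8) give $\log B=O(\log L+S_h(L))$.

(b) Here $w_k=a^{l-k}w_l$ for $k\le l$. Thus $\tau_t\le w_{t-1}^2/(1-a^2)$, and $M$ is bounded in terms of $a$. For $C\in\mathcal A_t$, expanding the square and applying (9) to the first step in $C$ gives
$$\|D_C\|^2\le\delta^2\Big(\sum_{\tau_k\in C}w_k\Big)^2\le\frac{2\delta^2}{1-a}\sum_{\tau_k\in C}w_k^2\le\frac{8\delta^2|C|}{1-a}.$$
So $\kappa=8M\delta^2/(1-a)$ is admissible. With $r=\lceil\sqrt{\log L}\rceil$, (8) gives $\log K=O(\sqrt{\log L})$. By (5), $B\le LK(1+\log K)^M=L\exp(O(\sqrt{\log L}))$. $\blacksquare$

### B.6 Proof of Theorem 5: lower bounds

Translating by $\bar y_t$, we assume $Y_0=0$ and $c_k=0$ here and in B.7. Covering requires $B\ge L$.

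**Writing a bit into a coordinate.** Given $\ell\in\mathbb N$ and $\theta\in\{0,1\}$, put $g=10\sqrt\ell$ and $\Lambda_\theta=g(\theta+2\mathbb Z)$. Let $z(x)$ be the point of $\Lambda_\theta$ nearest to $x$, with ties broken upward. Define
$$f_{\ell,\theta}(x)=(1-e^{-4/\ell})(z(x)-x),\qquad\text{so that}\quad|f_{\ell,\theta}|\le40/\sqrt\ell .$$
Say that $x$ *shows* $\theta$ if $\mathrm{dist}(x,\Lambda_\theta)<g/2$. No $x$ shows both bits.

**Lemma 9.** *Let $x_{k+1}=x_k+f_{\ell,\theta}(x_k)\mathbf 1\{k<\ell\}+\xi_k$, with i.i.d. $\xi_k\sim\mathcal N(0,1)$ and any $x_0$. With probability at least $0.9$, the point $x_k$ shows $\theta$ for all $\ell\le k\le2\ell$.*

*Proof.* Let $d_k=\mathrm{dist}(x_k,\Lambda_\theta)\le g$. For $k<\ell$,
$$d_{k+1}\le|x_{k+1}-z(x_k)|=|e^{-4/\ell}(x_k-z(x_k))+\xi_k| .$$
So $\mathbb Ed_{k+1}^2\le e^{-8/\ell}\,\mathbb Ed_k^2+1$, and $\mathbb Ed_\ell^2\le e^{-8}g^2+\ell$. From time $\ell$ on, $x_k-z(x_\ell)$ is a martingale. Kolmogorov's inequality bounds the failure probability by $4(e^{-8}g^2+2\ell)/g^2=4e^{-8}+0.08<0.1$. $\square$

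Consider $b$ coordinates, each with its own length $\ell$ and its own bit. A state *matches* $\theta\in\{0,1\}^b$ if at least $3b/4$ of these coordinates show their bits. Hoeffding's inequality gives two facts.

- **(F1)** If the coordinates follow Lemma 9 independently, then at least $3b/4$ of them satisfy its conclusion, except with probability at most $e^{-b/25}$.
- **(F2)** A fixed state matches a uniformly random $\theta$ with probability at most $e^{-b/8}$.

**Membership in $\mathcal Q_h$.** Take disjoint intervals $I_i$ of steps, with lengths $\ell_i$. Give them disjoint groups of $b_i\le h(\ell_i)^2/(1600\,\ell_i)$ coordinates. For $k\in I_i$, let $\Delta_k$ be supported on group $i$, with entries at most $40/\sqrt{\ell_i}$ in absolute value. Let $\Delta_k=0$ at all other steps.

Every such target lies in $\mathcal Q_h$. Indeed, $\|\Delta_k\|\le h(\ell_i)/\ell_i$ on $I_i$. For an interval $I$, put $n_i=|I\cap I_i|$. Orthogonality of the groups and the two monotonicity assumptions on $h$ give
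$$\Big\|\sum_{k\in I}\Delta_k(y_k)\Big\|^2\le\sum_{i:\,n_i>0}h(n_i)^2\le\sum_in_i\frac{h(|I|)^2}{|I|}\le h(|I|)^2 .\tag{11}$$

**Proof of (a).** Put $T=L-1$. For each $j\ge0$ with $2^{j+1}\le T$, take
$$I_j=[T-2^{j+1},\,T-2^j),\qquad b_j=\lfloor h(2^j)^2/(1600\cdot2^j)\rfloor .$$
During $I_j$, each coordinate of group $j$ receives the drift of Lemma 9 with $\ell=2^j$ and its own bit. By (11), this target lies in $\mathcal Q_h$. The total number of bits is
$$b=\sum_jb_j\ge S_h(T/2)/1600-\log_2L .$$

Time $T$ falls exactly $2\cdot2^j$ steps after the start of $I_j$, so (F1) applies to $Y_T$. If the trajectory is covered, then either $Y_T$ fails to match $\theta$, or some drafted state matches $\theta$. The law of $\mathcal D$ does not depend on $\theta$. Averaging over uniform $\theta$ and using (F2) gives
$$\tfrac12\le e^{-b/25}+Be^{-b/8}.$$
For $b\ge35$ the first term is below $\frac14$. Hence $b\le35+8\log(4B)$ in all cases.

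Each term of $S_h$ is at most twice the previous one, and $T/2\ge L/4$. So $S_h(L)\le7S_h(T/2)$. Since $B\ge L\ge3$, we conclude that $\log L+S_h(L)=O(\log B)$.

**Proof of (b).** Let $L\ge6$. Take $d=nL$, split into groups $0,\dots,L-1$ of $n$ coordinates each. Choose $i_k$ uniformly from group $k$, independently over $k$, and set $\Delta_k\equiv\delta e_{i_k}$.

Given these indices, group $k$ of $Y_{k+1}$ has independent Gaussian coordinates of variance $s_k^2=\sum_{i\le k}a^{2i}\le1/(1-a^2)$. Coordinate $i_k$ has mean $\delta$, and the others have mean zero. Different groups are independent.

Define $z>0$ by $\bar\Phi(z)=2/(L-1)$. Put $\delta'=\delta\sqrt{1-a^2}$ and $x=z+\delta'$. For $k\le L-2$, call $(k+1,y)$ *exceptional* if both of the following hold:

- coordinate $i_k$ of $y$ exceeds $xs_k$;
- at most $2n\bar\Phi(x)$ coordinates of $y$ in group $k$ exceed $xs_k$.

A fixed pair is exceptional with probability at most $2\bar\Phi(x)$ over $i_k$.

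Along the target trajectory, the first condition holds independently for each $k$, with probability $\bar\Phi(x-\delta/s_k)\ge\bar\Phi(z)$. By the law of large numbers, the second holds for all $k$ with probability tending to one as $n\to\infty$. So the trajectory has no exceptional pair with probability at most $e^{-2}+o(1)$.

Covering in every dimension therefore requires
$$\tfrac12\le e^{-2}+2B\bar\Phi(z+\delta')\le e^{-2}+2Be^{-z\delta'}\bar\Phi(z).$$
This gives $B\ge\frac{L-1}{12}e^{z\delta'}$, and $z\sim\sqrt{2\log L}$. $\blacksquare$

### B.7 Proof of Theorem 6

Split the last $n\ell$ steps into consecutive intervals $I_1,\dots,I_n$ of length $\ell$. Interval $I_i$ has its own group of $b$ coordinates and a string $\theta_i\in\{0,1\}^b$. The strings are independent and uniform.

For $k\in I_i$, call $(k,y)$ *open* if $i=1$, or if group $i-1$ of $y$ matches $\theta_{i-1}$. At an open pair, $\Delta_k(y)$ applies the drifts of Lemma 9 with bits $\theta_i$ to group $i$. Elsewhere $\Delta_k(y)=0$. By (11), these targets lie in $\mathcal Q_h$.

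Run, with the same noise, the chain that treats every pair as open. Apply (F1) to each group. Except with probability $ne^{-b/25}\le\frac18$, each group $i<n$ of that chain matches $\theta_i$ throughout $I_{i+1}$, and group $n$ matches $\theta_n$ at time $N$. On this event the two chains coincide. So $Y_N$ matches $\theta_n$ with probability at least $\frac78$, and the algorithm's output does so with probability at least $\frac58$.

Now run the algorithm for at most $n-1$ calls against a modified oracle. In call $i$, this oracle answers as if $\Delta_k=0$ on $I_{i+1},\dots,I_n$, and answers truthfully at the other steps. By induction, the queries of call $i$ depend only on $\theta_1,\dots,\theta_{i-1}$ and the algorithm's randomness.

Whether a query in $I_{i+1},\dots,I_n$ is open depends on one of $\theta_i,\dots,\theta_{n-1}$. By (F2), each such query of call $i$ is open with probability at most $e^{-b/8}$. Any output of this run is independent of $\theta_n$, so it matches $\theta_n$ with probability at most $e^{-b/8}$. The union of all these events has probability at most $nBe^{-b/8}\le\frac18$.

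Outside this union, the true and modified runs agree for $n-1$ calls and produce no matching output. So the algorithm makes at least $n$ calls with probability at least $\frac58-\frac18=\frac12$. Some fixed choice of strings therefore gives at least $n/2$ calls in expectation. $\blacksquare$

### B.8 Proof of Theorem 7

Theorem 2 gives exactness for each realization of the fields. The fields and the trajectory therefore have the same joint law as under sequential sampling. Under that law, the vectors $\zeta_k(Y_k)$ are martingale differences of norm at most $\delta$.

We have $\mathcal E_t\le2\bar{\mathcal E}_t+2\mathcal E^\zeta_t$, where the two terms are the coherent energies of $\bar\Delta_k(Y_k)$ and $\zeta_k(Y_k)$. By (10) with $h(\ell)=\beta\ell$, we have $\bar{\mathcal E}_t\le18\beta^2L$. To bound $\mathcal E_t^\zeta$, we may assume $\delta>0$.

For $0\le i\le\log_2t$, let $I_i=\{k\ge0:2^i\le t-k<2^{i+1}\}$. Let $X_i$ be the largest norm of a sum of $\zeta_k(Y_k)$ over consecutive steps of $I_i$. By (9), an active cell of length $2^j$ meets $I_i$ only if $i\le j+1$. Young's inequality gives
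$$\mathcal E_t^\zeta\le3\sum_j\Big(\sum_{i\le j+1}2^{(i-j)/2}\,2^{-i/2}X_i\Big)^2\le70\sum_i2^{-i}X_i^2 .$$

We use Theorem 3.5 of Pinelis (1994): a Hilbert-space martingale $(S_k)$ with $S_0=0$ and increments of norm at most $\delta$ satisfies
$$\Pr\Big(\max_{k\le n}\|S_k\|\ge x\Big)\le2e^{-x^2/(2n\delta^2)}.$$

Now $|I_i|\le2^i$, and $X_i$ is at most twice the largest norm of a partial sum in $I_i$. Put $Z_i=X_i^2/(8\cdot2^i\delta^2)$. Given the past before $I_i$, we have $\Pr(Z_i\ge z)\le2e^{-z}$, and hence $\mathbb Ee^{Z_i/2}\le3$. The intervals are disjoint, so
$$\mathbb E\exp\big(\mathcal E_t^\zeta/(1120\,\delta^2)\big)\le3^{1+\log_2L}\le3L^2 .$$

With $\kappa=36\beta^2L+2240\,\delta^2\log(6L^3)$, Markov's inequality gives $\Pr(\mathcal E_t>\kappa)\le1/(2L)$. Apply Theorem 3 with $r=1$ to each realization and average. The expected number of calls is at most two, and (5) and (8) give the budget. $\blacksquare$

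## C Implementing TSS

**The verifier.** Rule (7) needs only the $K$ drafted vectors. Draw $T_1,\dots,T_K$, and let $s^\star=\min_{i\le K}T_i/\rho(\widehat U_i)$. Given these variables, the points $(T_i/\rho(\widehat U_i),\widehat U_i)$ with $i>K$ form a Poisson process of intensity $\mathbf 1\{s\rho(v)>T_K\}\,ds\,Q(dv)$, where $Q=\mathcal N(u,I_d)$.

Simulate unit-rate arrivals $s$ on $[0,s^\star]$, with independent marks $v\sim Q$. If some arrival has $s\rho(v)>T_K$, return the mark of the first such arrival, with index $K+1$. Otherwise accept the draft attaining $s^\star$. This takes finitely many operations almost surely. Replacing an index above $K$ by $K+1$ changes neither the output nor the misses.

**Precomputation.** The sets $\mathcal A_t$, the weights $\psi_C(t)$ and a square root of $\Gamma$ depend only on the schedule. They can be computed once, after which each node (4) costs $O(Md)$ arithmetic operations.
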